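# How Fast Without Completeness? Minimax Uniform Rates in Non-Identified Linear Models

Claude

*Autonomous unpublished manuscript*

When the operator of a linear inverse model is not injective, the data determine only the best approximation of the structural function. We ask how fast it can be estimated in the uniform norm, with an unknown operator and a source condition of order $\beta$. We sharpen the uniform bound of Babii and Florens and prove lower bounds in their two leading examples. Let the function be defined on $[0,1]^p$, let $s$ be the Hölder smoothness of the design, and put $\theta=p/(2s+p)$. In the functional linear IV regression with bounded design, the minimax rate is $n^{-(\beta-\theta)/(2\beta+2)}$ for all $\beta>\theta$. In the nonparametric IV regression with $q$ instruments, if $\beta>1$ and $p,q\le 2s$, it is $(\log n/n)^\gamma$ with $\gamma=\min\{\frac{\beta-\theta}{2\beta+2},\frac{s}{2s+p}\}$. When $q\le p$ we find the minimax exponent for all $s>0$ and $\beta>\theta$, and two further regimes appear. In both models the minimax risk does not tend to zero if $\beta\le\theta$.

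## 1 Introduction

Instrumental regressions with an infinite-dimensional parameter lead to an equation

$$K\varphi=r,$$

in which both $K$ and $r$ must be estimated. If completeness fails, $K$ has a null space $\mathcal N(K)$. What remains identified is the best approximation $\varphi_1$, the projection of $\varphi$ on $\mathcal N(K)^\perp$, see Florens, Johannes, and Van Bellegem (2011).

Babii and Florens (2017) bound the $L_2$ and $L_\infty$ risks of regularized estimators of $\varphi_1$ under the source condition $\varphi_1\in\mathcal R(K^*K)^{\beta/2}$. This paper concerns their uniform bound (Theorem 2, extended to other schemes in Theorem 9). That bound requires $\beta>1$, gives no faster rate beyond $\beta=3$, and comes without a lower bound. We improve it under the same assumptions, and then determine the optimal rates in their two examples, subject to a restriction on the number of instruments in the nonparametric one.

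To illustrate the gain, take a scalar regressor and a scalar instrument whose joint density has smoothness $s=2$. The exponents of the uniform rate are as follows.

| Source order | Babii and Florens | Minimax (Theorem 3) |
|---|---|---|
| $\beta=1$ | no bound | $1/5$ |
| $\beta=2$ | $2/15$ | $3/10$ |
| $\beta\ge5$ | $1/5$ | $2/5$ |

Optimal uniform rates are known for identified models with a Hölder structural function and conditions linking $K$ to a sieve, see Chen and Christensen (2018). Uniform inference for Tikhonov and kernel estimators is developed by Babii (2020) and Lob, Singh, and Vijaykumar (2025). Without identification, Bennett et al. (2023) obtain $L_2$ rates under source conditions. Meunier et al. (2024) and Baquet and Van Bever (2026) obtain rates in Hilbert norms for the solution of minimal kernel norm, under link conditions. We impose no link condition and no lower bound on singular values or densities. To our knowledge, the minimax uniform rates for $\varphi_1$ were not known in this setting.

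Several of our tools are borrowed. Assumption 3 is an analogue of the embedding condition of Fischer and Steinwart (2020). Extrapolation of Tikhonov solutions goes back at least to Groetsch and King (1979). The estimator of Section 3 uses split samples as in Angrist and Krueger (1995), a hyperbolic truncation in the spirit of Robins et al. (2008), and the median device of Nemirovski and Yudin (1983). Two of the lower bounds use the information percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

## 2 Consistency and rates of convergence

Let $K$ be a bounded operator from $L_2([0,1]^p)$ to a separable Hilbert space, and let $r=K\varphi_1$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|T^*\|_{2,\infty}=\sup_{\|v\|\le1}\|T^*v\|_\infty$. Throughout, $L\ge2$ is fixed and $n$ is large. Constants in $\lesssim$ and $\asymp$ depend neither on $n$ nor on the distribution within the class considered.

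**Assumption 1.** *$\varphi_1=(K^*K)^{\beta/2}\psi$ with $\beta>0$ and $\|\psi\|\le L$.*

**Assumption 2.** *The estimators $\hat r$ and $\hat K$ satisfy*

$$\mathbb E\|\hat r-\hat K\varphi_1\|^2\lesssim\delta_n,\qquad \mathbb E\|\hat K-K\|^2\lesssim\rho_n,\qquad \mathbb E\|\hat K^*-K^*\|_{2,\infty}^2\lesssim\xi_n.$$

For $\theta\in(0,1]$, let $\Lambda_\theta(T)$ be the smallest constant such that

$$\|T^*v\|_\infty\le\Lambda_\theta(T)\,\lambda^{-\theta}\big(\|T^*v\|^2+\lambda^2\|v\|^2\big)^{1/2}\quad\text{for all }v\text{ and }\lambda\in(0,1].\tag{1}$$

**Assumption 3.** *$\|K\|$, $\Lambda_\theta(K)$ and $\mathbb E\Lambda_\theta(\hat K)^2$ are bounded.*

We always have $\Lambda_1(T)\le\|T^*\|_{2,\infty}$, and smoothness allows a smaller $\theta$. Let $C^s$ be the Hölder space whose derivatives of order $\lceil s\rceil-1$ have exponent $s-\lceil s\rceil+1$, and put $a=p/(2s)$. For $\tau\in(0,1]$, let $\Pi_\tau$ be the orthogonal projection on piecewise polynomials of degree less than $\lceil s\rceil$, over the coarsest dyadic partition with side at most $\tau^{1/s}$. Taylor's formula and scaling give

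$$\|g-\Pi_\tau g\|_\infty\lesssim\tau\|g\|_{C^s},\qquad\|\Pi_\tau g\|_\infty\lesssim\tau^{-a}\|g\|,\qquad\operatorname{rank}\Pi_\tau\lesssim\tau^{-2a}.\tag{2}$$

Taking $\tau=\lambda^{1/(1+a)}$ shows that, if $T^*$ is bounded into $C^s$, then $\Lambda_\theta(T)\lesssim1$ for

$$\theta=\frac a{1+a}=\frac p{2s+p}.\tag{3}$$

Let $\hat\varphi_\alpha=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r$ and $\nu=\lceil\beta/2\rceil$. The extrapolated Tikhonov estimator is

$$\hat\varphi=\sum_{i=1}^\nu c_i\hat\varphi_{i\alpha_n},\qquad c_i=(-1)^{i-1}\binom\nu i.\tag{4}$$

For $\beta\le2$ it is the ordinary Tikhonov estimator.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold with $\beta>\theta$, and that $\alpha_n\to0$. Then*

$$\mathbb E\|\hat\varphi-\varphi_1\|_\infty\lesssim\frac{\delta_n^{1/2}}{\alpha_n^{(1+\theta)/2}}+\left(\frac{\rho_n^{1/2}}{\alpha_n^{\theta/2}}+\xi_n^{1/2}\right)\alpha_n^{((\beta\wedge1)-1)/2}+\alpha_n^{(\beta-\theta)/2}.$$

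The hypotheses of Theorem 2 of Babii and Florens (2017) imply ours with $\theta=1$, with $\rho_n\le\xi_n$, and with their $\delta_n+\rho_{1,n}$ as our $\delta_n$. In that case Theorem 1 is at least as sharp as their bound and does not saturate. If $\theta<1$, both the noise term and the bias improve, and source orders $\beta\in(\theta,1]$ become admissible. In the two examples below, $\theta$ is given by (3).

### 2.1 Functional linear IV regression

Here $Y=\langle Z,\varphi\rangle+U$ and $\mathbb E[UW]=0$, so that $K\phi=\mathbb E[W\langle Z,\phi\rangle]$ and $r=\mathbb E[YW]$. Both are estimated by sample means.

**Theorem 2.** *Consider i.i.d. samples from the distributions that satisfy Assumption 1, $\mathbb EY^2\le L$, and $\|Z\|_{C^s}\le L$, $\|W\|\le L$ a.s. If $\beta>\theta$, then*

$$\inf_{\tilde\varphi}\sup\mathbb E\|\tilde\varphi-\varphi_1\|_\infty\asymp n^{-\frac{\beta-\theta}{2\beta+2}},$$

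*and (4) attains this rate with $\alpha_n=n^{-1/(\beta+1)}$. If $\beta\le\theta$, the minimax risk is bounded away from zero.*

For Hölder trajectories, the bound of Babii and Florens has the exponent $(\beta'-1)/(2\beta'+2)$, where $\beta'=\beta\wedge3>1$.

### 2.2 Non-parametric IV

Here $Y=\varphi(Z)+U$ and $\mathbb E[U|W]=0$. With $f$ the density of $(Z,W)$,

$$(K\phi)(w)=\int\phi(z)f(z,w)\,dz,\qquad r(w)=\mathbb E[Y|W=w]f_W(w).$$

**Assumption 4.** *The data are i.i.d., $(Z,W)\in[0,1]^p\times[0,1]^q$, $\|f\|_{C^s}\le L$, and $\mathbb E[Y^2|W]\le L$.*

Let $\mathcal M_n=\inf_{\tilde\varphi}\sup\mathbb E\|\tilde\varphi-\varphi_1\|_\infty$, where the supremum is over all distributions satisfying Assumptions 1 and 4. With $a=p/(2s)$ and $b=q/(2s)$, put

$$d_1=\max\{2\beta+2,\ 2\beta+2a(\beta-1)\},\qquad d_2=\max\{2+a+b,\ (\beta+1)(1+a/2)\},$$

$$\gamma=\frac{\beta-\theta}{d_1\vee d_2}.$$

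The following theorem is our main result.

**Theorem 3.** *(i) If $\beta\le\theta$, then $\mathcal M_n\gtrsim1$.*

*(ii) If $\beta>\theta$, then $\mathcal M_n\gtrsim(\log n/n)^{(\beta-\theta)/d_1}$, and $\mathcal M_n\gtrsim n^{-(\beta-\theta)/d}$ for every $d\in(0,d_2)$.*

*(iii) Suppose that $\beta>\theta$ and that*

$$q\le p,\qquad\text{or}\qquad q\le2s\ \text{ and }\ q<2s\beta.\tag{5}$$

*Then $\mathcal M_n\asymp(\log n/n)^\gamma$ if $d_1>d_2$, and $\mathcal M_n=n^{-\gamma+o(1)}$ otherwise.*

The four terms in $d_1\vee d_2$ have different origins.

1. The term $2\beta+2$ comes from the noise in $r$, and is present even if $K$ is known.
2. The term $2\beta+2a(\beta-1)=2(1+a)(\beta-\theta)$ gives the exponent $s/(2s+p)$ of density estimation in dimension $p$. No source condition improves on it.
3. The term $2+a+b$ marks the size below which singular values of $K$ can be hidden in noise.
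4. The term $(\beta+1)(1+a/2)$ arises because the entries of $KK^*$ are quadratic functionals of $f$. It exceeds the first term only if $s<p/4$, the threshold familiar from Birgé and Massart (1995).

If $\beta>1$ and $p,q\le2s$, then (5) holds and $d_1>d_2$. Hence

$$\mathcal M_n\asymp\left(\frac{\log n}n\right)^{\min\left\{\frac{\beta-\theta}{2\beta+2},\,\frac s{2s+p}\right\}},$$

and the number of instruments does not enter the rate.

For comparison, optimizing the uniform bound in Section 2.2 of Babii and Florens (2017) over both tuning parameters gives the exponent

$$\frac{\beta'-1}{2\max\{(\beta'+1)(1+b),\ \beta'+(a+b)(\beta'+1)\}},\qquad\beta'=\beta\wedge3>1.$$

The denominator is at least $d_1\vee d_2$ evaluated at $\beta'$, and $\gamma$ is non-decreasing in $\beta$. So this exponent is always strictly smaller than $\gamma$.

## 3 Estimation in the NPIV model

The Tikhonov solution is $\varphi_\alpha=K^*v_\alpha$, where $(\alpha I+KK^*)v_\alpha=r$. We solve this equation by a fixed number of correction steps, each using fresh data. The high frequencies of $v_\alpha$ are small when $\beta>1$, so we apply $K^*$ to them at a coarser resolution in $z$.

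Assume (5) and $\beta>\theta$. Assume also that $\beta\le2$ or $a\le1$; the proof of Theorem 3 reduces the remaining case to $\beta=2$. Fix $d\ge d_1$ with $d>d_2$, a small $\eta>0$, and put $\lambda=n^{-1/d}$ and $m=\lceil\beta/(\eta d)\rceil$.

Let $Q_t$ be the analogue of $\Pi_t$ on $[0,1]^q$. Put $t_j=2^{-js}$, and let $J$ be the first index with $t_J\le\lambda^{1\vee(\beta/2)}$. Write $Q=Q_{t_J}$, $V=\mathcal R(Q)$, $P_0=Q_{t_0}$ and $P_j=Q_{t_j}-Q_{t_{j-1}}$. For $0\le j\le J$ set

$$\omega_j=\begin{cases}\lambda^{\beta-1},&\beta\le1,\\ t_j^{(\beta-1)\wedge1},&\beta>1,\end{cases}\qquad\tau_j=n^{-\eta}\left(\frac{\lambda^{\beta+1}}{\omega_j}\right)^{1/2},\qquad\tau_j'=\frac{t_j^\eta\lambda^{\beta-\theta}}{\omega_j}.$$

These define two truncations of $K^*$,

$$H=\sum_{j=0}^J\Pi_{\tau_j}K^*P_j,\qquad H'=\sum_{j=0}^J\Pi_{\tau'_j}K^*P_j.$$

Split the sample into $2m+3$ folds of equal size. Each sample mean $\mathbb E_n$ in the steps below uses a new fold. An unbiased estimator of $H$ is defined by

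$$\langle g,\hat Hv\rangle=\mathbb E_n\sum_j(\Pi_{\tau_j}g)(Z)\,(P_jv)(W),$$

and $H'$ and $K_0=QK\Pi_{\tau_J}$ are estimated in the same way. For each $\alpha\in\{\lambda^2,2\lambda^2,\dots,\nu\lambda^2\}$ proceed as follows.

1. Compute two estimators $\hat K_1,\hat K_2$ of $K_0$. Let $G=(\alpha I+\hat K_1\hat K_2^*)^{-1}$ on $V$, with $G=0$ if the inverse does not exist.
2. Start from $v^0=0$. For $k=0,\dots,m-1$, compute $x^k=\hat Hv^k$. Define $\varrho^k\in V$ by $\langle y,\varrho^k\rangle=\mathbb E_n[y(W)(Y-x^k(Z))]$ for all $y\in V$, and set $v^{k+1}=v^k+G(\varrho^k-\alpha v^k)$.
3. Put $\tilde\varphi_\alpha=\hat H'v^m$.

Finally, let $\tilde\varphi=\sum_{i=1}^\nu c_i\tilde\varphi_{i\lambda^2}$.

**Proposition 1.** *Suppose that Assumptions 1 and 4 and the conditions of this section hold, and that $\eta$ is small enough. Then there is a constant $C$ such that, for all large $n$ and all $z$,*

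$$\Pr\left(|\tilde\varphi(z)-\varphi_1(z)|>Cn^{-(\beta-\theta)/d}\right)\le1/4.$$

The estimator behind Theorem 3 is the median, on a fine grid, of copies of $\tilde\varphi$ computed from about $\log n$ disjoint blocks. This is why two conditional moments of $Y$ suffice.

## 4 Conclusion

Without completeness, the best approximation is estimable in the uniform norm exactly when $\beta>p/(2s+p)$, in the functional model of Theorem 2 and in the nonparametric model under (5). In these cases we have found the minimax exponent, and also the exact order except in the nonparametric case $d_1\le d_2$. Outside (5), Theorem 3 gives only lower bounds. Our estimators use $s$ and $\beta$, and adaptation remains open.

## Appendix A: Extrapolated regularization

**Lemma 1.** *Suppose that Assumption 1 holds with $\beta>\theta$, and that $\|K\|+\Lambda_\theta(K)\lesssim1$. Then $\|\varphi_1\|_\infty\lesssim1$ and, for $\lambda\le1$,*

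$$\Big\|\sum_{i=1}^\nu c_i\varphi_{i\lambda^2}-\varphi_1\Big\|_\infty\lesssim\lambda^{\beta-\theta}.$$

*Under Assumption 4, also $|\varphi_1(z)-\varphi_1(z')|\lesssim|z-z'|^c$ for some $c>0$.*

*Proof.* Let $E_k$ be the spectral projection of $(K^*K)^{1/2}$ on $(2^{-k-1},2^{-k}]$ for $k\ge1$, and on $(1/2,\infty)$ for $k=0$. Any $g\in\mathcal R(E_k)$ equals $K^*v$ with $\|v\|\le2^{k+1}\|g\|$. So (1) gives $\|g\|_\infty\lesssim2^{k\theta}\|g\|$. Since $\|E_k\varphi_1\|\lesssim2^{-k\beta}$, the first claim follows by summation.

By partial fractions,

$$F(x):=\prod_{i=1}^\nu\frac{i\lambda^2}{i\lambda^2+x}=\sum_{i=1}^\nu c_i\frac{i\lambda^2}{i\lambda^2+x},\qquad\sum_ic_i=1.$$

The bias therefore equals $-F(K^*K)\varphi_1$. As $2\nu>\beta-\theta>0$, its uniform norm is at most a constant times

$$\sum_{k\ge0}2^{-k(\beta-\theta)}\min\{1,(2^k\lambda)^{2\nu}\}\lesssim\lambda^{\beta-\theta}.$$

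Under Assumption 4, $K^*$ is bounded into $C^s$. The increment of $E_k\varphi_1$ between $z$ and $z'$ is then at most a constant times $\min\{2^{-k(\beta-\theta)},2^k|z-z'|^{s\wedge1}\}$. Summing over $k$ gives the last claim. □

## Appendix B: Proofs

*Proof of Theorem 1.* By Lemma 1 it is enough to bound $\hat\varphi_\alpha-\varphi_\alpha$ for $\alpha=\lambda^2\asymp\alpha_n$. Put $\hat S=\alpha I+\hat K\hat K^*$ and $\hat v=\hat S^{-1}\hat r$. Then

$$\hat\varphi_\alpha-\varphi_\alpha=\hat K^*(\hat v-v_\alpha)+(\hat K^*-K^*)v_\alpha.$$

Since $\alpha v_\alpha=K(\varphi_1-\varphi_\alpha)$,

$$\hat S(\hat v-v_\alpha)=(\hat r-\hat K\varphi_1)+(\hat K-K)(\varphi_1-\varphi_\alpha)-\hat K(\hat K^*-K^*)v_\alpha.$$

Spectral calculus gives $\|v_\alpha\|+\lambda^{-1}\|\varphi_1-\varphi_\alpha\|\lesssim\lambda^{(\beta\wedge1)-1}$. Also $\|\hat S^{-1/2}\|\le1/\lambda$ and $\|\hat S^{-1/2}\hat K\|\le1$. Hence

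$$\|\hat S^{1/2}(\hat v-v_\alpha)\|\lesssim\lambda^{-1}\|\hat r-\hat K\varphi_1\|+\lambda^{(\beta\wedge1)-1}\|\hat K-K\|.$$

By (1), $\|\hat K^*(\hat v-v_\alpha)\|_\infty$ is at most $\Lambda_\theta(\hat K)\lambda^{-\theta}$ times the left side. The remaining term is at most $\|\hat K^*-K^*\|_{2,\infty}\|v_\alpha\|$. Take expectations and use the Cauchy–Schwarz inequality. □

For the lower bounds, a *bump* is a translate and dilate of a fixed non-zero $C^\infty$ function with integral zero and compact support inside a cube. A *spike of order* $\lambda$ is a bump $e(z)$ on a cube of side $h=\lambda^{1/(s+p/2)}$, scaled so that $\|e\|=1$. It satisfies

$$\|\lambda e\|_{C^s}\lesssim1,\qquad\|e\|_\infty\asymp\lambda^{-\theta},\qquad\|e\|_{L_1}\asymp\lambda^\theta.$$

In each construction, $c>0$ is a small constant, and $c'>0$ is small given $c$.

*Proof of Theorem 2.* Both $K^*$ and $\hat K^*$ map into $C^s$ with norm at most $L^2$, so Assumption 3 holds. Computing variances gives $\delta_n=\rho_n=1/n$.

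To bound $\|\hat K^*-K^*\|_{2,\infty}=\sup_z\|(\mathbb E_n-\mathbb E)Z(z)W\|$, expand $Z$ in the successive differences of the projections $\Pi_{2^{-ls}}$. Level $l$ has $O(2^{lp})$ coefficients of size $O(2^{-ls})$, in a local basis of bounded functions. For averages of independent centered Hilbert space vectors of norm at most one, the tail at $x$ is at most $2e^{-nx^2/2}$ (Pinelis, 1994). By a union bound, level $l$ contributes $O(2^{-ls}\sqrt{(l+1)/n})$ in root mean square. So $\xi_n=1/n$, and Theorem 1 gives the upper bound.

For the lower bound, let $\lambda=n^{-1/(2\beta+2)}$, let $e$ be a spike of order $\lambda$, and let $v$ be a unit vector. With $\zeta$ a random sign, put $(Z,W)=\zeta(c\lambda e,v)$. Let $Y\in\{-1,1\}$ have $\mathbb E[Y|\zeta]=\pm c'\lambda^{\beta+1}\zeta$. Then $\varphi_1=\pm(c'/c)\lambda^\beta e$ satisfies Assumption 1. The Kullback–Leibler divergence between the two samples is bounded, and the two targets are at distance $\asymp\lambda^{\beta-\theta}$. The two-point method (Tsybakov, 2009, Chapter 2) gives both lower bounds. □

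The proof of Proposition 1 needs two lemmas. Put $\varepsilon=n^{-1/2}$ and

$$\chi_{1j}=\frac{\varepsilon t_j^{-b}}\lambda,\quad\chi_{2j}=\frac{\varepsilon^2\tau_j^{-a}t_j^{-b}}{\lambda^2},\quad\chi_{3j}=\frac{\varepsilon^2\tau_j^{-a}\omega_j}{\lambda^{\beta+1}},\quad\chi_{4j}=\frac{\varepsilon(\tau_j')^{-a}t_j^{-b}}{\lambda^{1-\theta}}.$$

**Lemma 2.** *Under the conditions of Section 3, if $\eta$ is small enough, all four quantities are $O(n^{-2\eta})$ uniformly in $j\le J$.*

*Proof.* The parameter $\eta$ changes them by factors $n^{O(\eta)}$, so it suffices to show that they decay polynomially when $\eta=0$. Each is then proportional to a power of $t_j$, and only $j=0$ and $j=J$ matter. If $\beta\le1$, the maximum is at $j=J$. Each quantity in the table is of order $\lambda^{d-x}$, with $x$ as shown. The computation uses $a(1-\theta)=\theta$.

| | $\chi_{1j}^2$ | $\chi_{2j}$ | $\chi_{3j}$ | $\chi_{4j}^2$ |
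|---|---|---|---|---|
| $j=J,\ \beta\le2$ | $2+2b$ | $2+a+b$ | $2+a$ | $2+2b$ |
| $j=J,\ \beta>2$ | $2+b\beta$ | $2+\frac{a(\beta+2)}4+\frac{b\beta}2$ | $1+\frac\beta2+\frac{a(\beta+2)}4$ | $2+a(\beta-2)+b\beta$ |
| $j=0,\ \beta>1$ | $2$ | $2+\frac{a(\beta+1)}2$ | $(\beta+1)(1+\frac a2)$ | $2+2a(\beta-1)$ |

In the first row, (5) gives $2+2b\le d_2$ or $2+2b<d_1$, and the other entries are at most $d_2$. In the second row $a,b\le1$, so every entry is below $2\beta+2$. In the third row, the first three entries are at most $d_2$ and the last is below $d_1$. Thus $x<d$ in every case. □

Fix $\alpha\in\{\lambda^2,\dots,\nu\lambda^2\}$. On $V$ define $M=QKK^*Q$ and $A=(\alpha I+M)^{-1/2}$. Then

$$\|A\|\le1/\lambda,\qquad\|AQK\|\le1,\qquad\|A^{-1}v\|^2=\|K^*v\|^2+\alpha\|v\|^2.\tag{6}$$

**Lemma 3.** *Under the conditions of Proposition 1, with probability tending to one, $\tilde G=A^{-1}GA^{-1}$ satisfies $\|\tilde G-I\|\lesssim n^{-\eta}$.*

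*Proof.* It suffices to show that $\|A(\hat K_1\hat K_2^*-M)A\|\lesssim n^{-\eta}$. With $\Delta_i=\hat K_i-K_0$,

$$\hat K_1\hat K_2^*-M=(K_0K_0^*-M)+K_0\Delta_2^*+\Delta_1\hat K_2^*.$$

By (2), the first term has norm $O(\tau_J^2)=O(n^{-2\eta}\lambda^2)$.

For the other two we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), in the following form. Let $X_i$ be independent centered matrices with dimensions polynomial in $n$. Suppose that $\|X_i\|\le U$, and that $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $\varsigma^2$. Then for any fixed $c$, $\|\sum X_i\|\lesssim(\varsigma+U)\log n$ with probability at least $1-n^{-c}$.

Put $N=t_J^{-2b}$ and $N'=\tau_J^{-2a}$. Let $k_w$ and $\pi_z$ be the reproducing kernels of $V$ and $\mathcal R(\Pi_{\tau_J})$. Then $\hat K_i=\mathbb E_n[k_W\otimes\pi_Z]$, with $\|k_w\|^2\lesssim N$ and $\|\pi_z\|^2\lesssim N'$. For a fixed operator $B:\mathcal R(\Pi_{\tau_J})\to V$ we have $\int\|B\pi_z\|^2dz\lesssim N\|B\|^2$. As $f\le L$, the inequality gives

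$$\|A\Delta_iB^*\|\lesssim\frac{\sqrt N\log n}\lambda\Big(\varepsilon\|B\|+\varepsilon^2\sup_z\|B\pi_z\|\Big).\tag{7}$$

It also gives

$$\|\Delta_2\|\lesssim\big(\varepsilon\sqrt{N+N'}+\varepsilon^2\sqrt{NN'}\big)\log n,$$

$$\sup_z\|\Delta_2\pi_z\|\lesssim\sqrt{N'}\big(\varepsilon\sqrt N+\varepsilon^2\sqrt{NN'}\big)\log n.$$

For the last bound, apply the inequality to each column of $\Delta_2$ in a local orthonormal basis. In that basis $\pi_z$ has $O(1)$ non-zero coordinates, each of size $O(\sqrt{N'})$.

Moreover $\|AK_0\|\le1$, and $\|K_0\pi_z\|\lesssim1$ because $(K\pi_z)(w)=(\Pi_{\tau_J}f(\cdot,w))(z)$ is bounded. Apply (7) with $i=2$ and $B=AK_0$. Then apply it with $i=1$ and $B=A\hat K_2$, conditionally on $\hat K_2$. Since $\chi_{1J}=\varepsilon\sqrt N/\lambda$ and $\chi_{2J}=\varepsilon^2\sqrt{NN'}/\lambda^2$ tend to zero, both results are $O((\chi_{1J}+\chi_{2J})\log^2n)=O(n^{-\eta})$. □

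*Proof of Proposition 1.* Put $R=\lambda^{\beta-\theta}$. We condition on the first two folds, on the event of Lemma 3. By Lemma 1 and Chebyshev's inequality, it suffices to prove $\mathbb E|\tilde\varphi_\alpha(z)-\varphi_\alpha(z)|^2\lesssim R^2$.

*Step 1: truncation errors.* The definitions give $J\lesssim\log n$, $\omega_j\gtrsim\lambda^{\beta-1}$, $t_J\omega_J\lesssim\lambda^\beta$, and

$$\sum_j\tau_j\lesssim\lambda,\quad\sum_j\tau_j^2\lesssim n^{-\eta}\lambda^2,\quad\sum_j\tau_j^2\omega_j\lesssim\lambda^{\beta+1},\quad\sum_j\tau_j'\lesssim\lambda^{1-\theta},\quad\sum_j\tau_j'\omega_j\lesssim R.\tag{8}$$

Applying (2) to $f$ in each variable gives

$$\|(I-\Pi_\tau)K^*\|_{2,\infty}\lesssim\tau,\qquad\|K^*(I-Q_t)\|_{2,\infty}\lesssim t.\tag{9}$$

The same bounds hold in operator norm, and so $\|K(I-\Pi_\tau)K^*\|\lesssim\tau^2$. We claim that

$$\|P_jv_\alpha\|\lesssim\omega_j,\qquad\|(I-Q)v_\alpha\|\lesssim\omega_J.\tag{10}$$

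By polar decomposition, $r=(KK^*)^{(\beta+1)/2}\psi'$ with $\|\psi'\|\le L$. If $\beta\le1$, this gives $\|v_\alpha\|\lesssim\lambda^{\beta-1}$, which is enough. If $\beta>1$, then $v_\alpha=(KK^*)^{\kappa/2}\psi''$ with $\kappa=(\beta-1)\wedge1$ and $\|\psi''\|\lesssim1$. For a unit vector $y\perp\mathcal R(Q_t)$, Jensen's inequality and (9) give $\|(KK^*)^{\kappa/2}y\|\le\|K^*y\|^\kappa\lesssim t^\kappa$. This proves (10).

In particular $\|K^*(I-Q)v_\alpha\|_\infty\lesssim\lambda^\beta$, and (6) yields $\|A^{-1}Qv_\alpha\|\lesssim1$. Now $K^*Q-H=\sum_j(I-\Pi_{\tau_j})K^*P_j$, and similarly for $H'$. Hence (6) and (8)–(10) give

$$\|AQK(K^*Q-H)A\|\lesssim n^{-\eta},\quad\|AQK(K^*-H)v_\alpha\|\lesssim\lambda^\beta,\quad\|(K^*-H')v_\alpha\|_\infty\lesssim R.\tag{11}$$

Together with (1) they also give, for $v\in V$,

$$\|Hv\|\lesssim\|A^{-1}v\|,\qquad\|H'v\|_\infty\lesssim\lambda^{-\theta}\|A^{-1}v\|.\tag{12}$$

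*Step 2: the recursion.* Write $v^k=Qv_\alpha+Au^k$ and $\varrho^k=Q(r-KHv^k)+\zeta^k$. Since $r=(\alpha I+KK^*)v_\alpha$,

$$u^{k+1}=Tu^k+\tilde GAQK(K^*-H)v_\alpha+\tilde GA\zeta^k,\qquad T=I-\tilde G\big(I-AQK(K^*Q-H)A\big).$$

By Lemma 3 and (11), $\|T\|\lesssim n^{-\eta}$. We measure a random $u\in V$ one direction at a time, by the norm

$$[u]=\sup_{\|y\|\le1}\big(\mathbb E\langle y,u\rangle^2\big)^{1/2}.$$

Put $e_k=[u^k]$. Then $e_0\lesssim1$ and

$$e_{k+1}\lesssim n^{-\eta}e_k+\lambda^\beta+[A\zeta^k].\tag{13}$$

Summing over orthonormal bases of $V$ and of $\mathcal R(P_j)$,

$$\mathbb E\|A^{-1}v^k\|^2\lesssim1+t_J^{-2b}e_k^2,\qquad\mathbb E\|P_jv^k\|^2\lesssim\omega_j^2+t_j^{-2b}e_k^2/\lambda^2.\tag{14}$$

*Step 3: the noise.* Since $f\le L$ and the $P_jv$ are orthogonal, for fixed $v$ and fixed functions $h_j$,

$$\operatorname{Var}\Big(\mathbb E_n\sum_jh_j(Z)(P_jv)(W)\Big)\lesssim\varepsilon^2\sum_j\|h_j\|^2\|P_jv\|^2.\tag{15}$$

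Take $h_j=\Pi_{\tau_j}g$ and sum over $g$ in an orthonormal basis. With (12), this gives

$$\mathbb E\|x^k\|^2\lesssim\mathbb E\|A^{-1}v^k\|^2+\varepsilon^2\sum_j\tau_j^{-2a}\,\mathbb E\|P_jv^k\|^2.$$

Let $y=Ay'$ with $\|y'\|\le1$, so that $\|y\|\le1/\lambda$ and $\|K^*y\|\le1$. Decompose

$$\langle y,\zeta^k\rangle=\langle y,\varrho^k-(r-Kx^k)\rangle-\langle K^*y,x^k-Hv^k\rangle.$$

Given $x^k$, the first term is a centered sample mean. By Assumption 4 its second moment is $O(\varepsilon^2\lambda^{-2}(1+\mathbb E\|x^k\|^2))$. By (15), the second term has second moment $O(\varepsilon^2\mathbb E\|v^k\|^2)$, and $\|v^k\|\le\|A^{-1}v^k\|/\lambda$. Inserting (14),

$$[A\zeta^k]\lesssim\frac\varepsilon\lambda+\chi_{1J}e_k+\sum_j\big(\chi_{3j}\lambda^\beta+\chi_{2j}e_k\big)\lesssim\lambda^\beta+n^{-\eta}e_k.$$

Here we used Lemma 2 and $\varepsilon\le\lambda^{\beta+1}$. Iterating (13) a fixed number $m$ of times gives

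$$e_m\lesssim n^{-m\eta}+\lambda^\beta\lesssim\lambda^\beta.$$

*Step 4: the output.* Decompose

$$\tilde\varphi_\alpha-\varphi_\alpha=(H'-K^*)v_\alpha+H'Au^m+(\hat H'-H')v^m\equiv I_n+II_n+III_n.$$

By (11), $\|I_n\|_\infty\lesssim R$. By (12), $u\mapsto(H'Au)(z)$ is a non-random linear functional of norm $O(\lambda^{-\theta})$. So $\mathbb E\,II_n(z)^2\lesssim\lambda^{-2\theta}e_m^2\lesssim R^2$.

For the last term apply (15), with $h_j$ the kernel of $\Pi_{\tau_j'}$ at $z$. By (2) and (14),

$$\mathbb E\,III_n(z)^2\lesssim\varepsilon^2\sum_j(\tau_j')^{-2a}\omega_j^2+R^2\sum_j\chi_{4j}^2.$$

The second term is $O(R^2)$ by Lemma 2. If $\beta\le1$, the first term is bounded by the second. If $\beta>1$ and $\eta$ is small, the first term equals

$$\varepsilon^2R^{-2a}\sum_jt_j^{-2a\eta}\omega_j^{2+2a}\lesssim\varepsilon^2R^{-2a}\le R^2,$$

because $d\ge2(1+a)(\beta-\theta)$. □

*Proof of Theorem 3, upper bounds.* Suppose first that $\beta>2$ and $a>1$. Then (5) implies $b\le a$. Both at $\beta$ and at $2$ we have $d_1>d_2$ and $\gamma=1/(2+2a)$. Assumption 1 at $\beta$ implies Assumption 1 at $2$ with a larger constant, so we may replace $\beta$ by $2$. The conditions of Section 3 can therefore be assumed.

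By Lemma 1, there is a partition of $[0,1]^p$ into polynomially many equal cubes, on each of which $\varphi_1$ varies by $O(1/n)$. Split the sample into $B=\lceil C_0\log n\rceil$ blocks and compute $\tilde\varphi$ on each. On each cube, take the median of the $B$ values at its center, truncated to $[-n,n]$.

By Proposition 1 and Hoeffding's inequality, the error at a given center is $O((B/n)^{(\beta-\theta)/d})$ except with probability $e^{-B/8}$. For large $C_0$ this holds at all centers except with probability $n^{-2}$, and the error is always $O(n)$. Hence

$$\mathcal M_n\lesssim(\log n/n)^{(\beta-\theta)/d}.$$

Take $d=d_1$ if $d_1>d_2$, and let $d\downarrow d_2$ otherwise. Together with (ii), this proves (iii). □

*Proof of Theorem 3, lower bounds.* Divide each of $[0,1]^p$ and $[0,1]^q$ into a fixed number of cubes, called regions. A *smooth node* is a bump on one region. A *rough node of order* $\mu$ is obtained by dividing a region into equal cells of side $\asymp\mu^{1/s}$ and placing on each cell a bump with an independent random sign. Nodes are scaled to unit $L_2$ norm, and different nodes occupy different regions. Spikes have a region of their own.

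A rough node has $\asymp\mu^{-2a}$ cells if it depends on $z$, and $\asymp\mu^{-2b}$ cells if it depends on $w$. The product of a $z$-node and a $w$-node, each smooth or rough of order $\mu$, is bounded and has $C^s$ norm $O(1/\mu)$.

Let $\phi_*$ be the uniform density on a spare region of $[0,1]^p$. Given $f$ and $r$, let $(Y,Z,W)$ have the density

$$f(z,w)+y\,\phi_*(z)\,r(w)\tag{16}$$

with respect to the uniform distribution on $\{-1,1\}\times[0,1]^{p+q}$. In each construction below, $f-1$ has zero marginals and small $C^s$ norm, and $r$ is uniformly small. So (16) is at least $1/2$, Assumption 4 holds, and $\mathbb E[Y|W]f_W=r$. The constant part of $f$ acts only on constants, which are orthogonal to all the other functions used.

*(a) Noise in $r$.* Let $\lambda^{2\beta+2}=\log n/n$. Take disjoint spikes $e_1,\dots,e_N$ of order $\lambda$ and side $h$, with $N\asymp1/h$. With $v_j(w)=\sqrt2\cos(2\pi jw_1)$, put

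$$f=1+c\lambda\sum_{j=1}^Ne_jv_j.$$

The frequencies are $O(1/h)$ and the spikes are disjoint, so $\|f-1\|_{C^s}\lesssim c$. Under hypothesis $j$, let $r=c'\lambda^{\beta+1}v_j$. Then $\varphi_1=(c'/c)\lambda^\beta e_j$ satisfies Assumption 1, and the targets are at mutual distance $\asymp\lambda^{\beta-\theta}$.

The divergence of each sample from the one with $r=0$ is $O(c'^2\log n)$, while $\log N\asymp\log n$. Fano's inequality gives $\mathcal M_n\gtrsim(\log n/n)^{(\beta-\theta)/(2\beta+2)}$ for every $\beta>0$. In particular, (i) holds.

*(b) Density estimation.* Let $\mu^2=\log n/n$. Take smooth nodes $u(z)$ and $v(w)$, and polynomially many disjoint spikes $e_j$ of order $\mu$. Under hypothesis $j$, let

$$f=1+c(u+\mu e_j)v,\qquad r=c'v.$$

The relevant singular value is $\asymp c$, so $\varphi_1=(c'/c)(u+\mu e_j)/(1+\mu^2)$ satisfies Assumption 1. The divergence from the sample without a spike is $O(c^2\log n)$. Fano's inequality gives $\mathcal M_n\gtrsim\mu^{1-\theta}=(\log n/n)^{1/(2+2a)}$. Together with (a), this is the first bound in (ii).

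In the last two constructions $\lambda=n^{-1/d}$, $e$ is a spike of order $\lambda$, and $\sigma$ is a random sign. We arrange that $\langle\varphi_1,e\rangle$ equals $\sigma$ times a non-random number of size $\asymp\lambda^\beta$, while the mutual information $I(\sigma;\text{sample})$ tends to zero. Every test of $\sigma$ then errs with probability tending to $1/2$. Since $\|g\|_\infty\gtrsim\lambda^{-\theta}|\langle g,e\rangle|$, it follows that $\mathcal M_n\gtrsim\lambda^{\beta-\theta}$.

*(c) A long chain.* Let $d<2+a+b$. Take nodes $g_0,\dots,g_{2\ell}$, depending on $w$ for even indices and on $z$ for odd ones. The two end nodes are smooth, and the others are rough of order $\lambda$. Put

$$f=1+c\lambda\big(eg_0+g_0g_1+\dots+g_{2\ell-2}g_{2\ell-1}+\sigma g_{2\ell-1}g_{2\ell}\big),\qquad r=c'\lambda^{\beta+1}g_{2\ell}.$$

In the orthonormal systems $(e,g_1,g_3,\dots,g_{2\ell-1})$ and $(g_0,g_2,\dots,g_{2\ell})$, the operator $K$ is $c\lambda$ times an invertible bidiagonal matrix with non-zero entries $\pm1$. Its singular values there are $\asymp\lambda$, and

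$$\varphi_1=\sigma(c'/c)\lambda^\beta\big(g_{2\ell-1}-g_{2\ell-3}+\dots+(-1)^\ell e\big).$$

So Assumption 1 holds, with $c$ and $c'$ depending on $\ell$. By Lemma 4 in Appendix C,

$$I(\sigma;\text{sample})\lesssim\lambda^{-2b}\sum_{k\ge\ell}\big(Cn^2\lambda^{2(2+a+b)}\big)^k.$$

The ratio of this series is of the order of a negative power of $n$. Hence the bound tends to zero for a large fixed $\ell$.

*(d) A quadratic functional.* If $\beta\le1$, then $d_2=2+a+b$ and (c) is enough. So let $\beta>1$, $d<(\beta+1)(1+a/2)$ and $\mu^2=\lambda^{\beta+1}$. Take smooth nodes $u(z)$, $g_0(w)$, $g_2(w)$, and a rough node $g_1(z)$ of order $\mu$. Put

$$f=1+c\big(ug_0+\lambda eg_2+\mu g_0g_1+\sigma\mu g_1g_2\big),\qquad r=c'g_0.$$

On the span of $g_0$ and $g_2$,

$$KK^*=c^2\Gamma,\qquad\Gamma=\begin{pmatrix}1+\mu^2&\sigma\mu^2\\ \sigma\mu^2&\lambda^2+\mu^2\end{pmatrix}.$$

The eigenvalues of $\Gamma$ are $\asymp1$ and $\asymp\lambda^2$. By the first row, the unit eigenvector of the smaller one has first coordinate $O(\mu^2)$. Therefore

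$$\|(KK^*)^{-(\beta+1)/2}r\|\lesssim c'\big(1+\mu^2\lambda^{-\beta-1}\big)=2c',$$

and Assumption 1 holds. From $\varphi_1=K^*(KK^*)^{-1}r$ we get

$$\langle\varphi_1,e\rangle=-\sigma\frac{c'\lambda\mu^2}{c\det\Gamma},$$

which has size $\asymp\lambda^\beta$. Since $n^2\mu^{4+2a}\to0$, Lemma 4 with $\ell=1$ shows that the information tends to zero. This completes the proof of (ii). □

## Appendix C: Information in a chain of nodes

**Lemma 4.** *Fix $\ell\ge1$. Let $g_0,\dots,g_{2\ell}$ be nodes that depend on $w$ for even indices and on $z$ for odd ones. Let the end nodes be smooth, and let the others be rough, with $N_w$ or $N_z$ cells (put $N_w=1$ if $\ell=1$). Suppose that, on the products of the regions of consecutive nodes, an observation has the density*

$$1+c\mu\big(g_0g_1+\dots+g_{2\ell-2}g_{2\ell-1}+\sigma g_{2\ell-1}g_{2\ell}\big),$$

*and that elsewhere its density depends on none of the signs. Then, for small $\mu$,*

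$$I(\sigma;\text{sample})\le N_w\sum_{k\ge\ell}\left(\frac{Cn^2\mu^4}{N_zN_w}\right)^k.$$

*Proof.* We use the comparison with erasure channels of Polyanskiy and Wu (2020). View the cells as vertices. The single cell of $g_0$ has sign $+1$ and that of $g_{2\ell}$ has sign $\sigma$. Join two cells by an edge if they belong to consecutive nodes.

For each observation, reveal the edge whose product cell contains it. If there is none, reveal the whole observation. Bumps integrate to zero, so this information is independent of the signs, and we condition on it.

An observation on an edge now has density $1+xt$ with respect to the uniform distribution on the product cell. Here $x$ is the product of the two signs, $t$ has mean zero, and $|t|\le\bar\mu:=C\mu$. It can be generated by drawing a sign $x'$ with mean $\bar\mu x$, and then sampling from the density $1+x't/\bar\mu$.

For this binary symmetric channel, every Markov chain $S\to x\to x'$ satisfies $I(S;x')\le\bar\mu^2I(S;x)$ (Ahlswede and Gács, 1976). The right side is the information obtained by revealing $x$ with probability $\bar\mu^2$, and nothing otherwise. Apply the inequality with $S=\sigma$, conditionally on the other observations. By the chain rule, replacing the observations one at a time by such erasure observations cannot decrease the information about $\sigma$.

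Call an edge open if its product is revealed. Suppose that no open path joins the two end cells. Flipping all signs in the open component of the last cell then changes $\sigma$ and nothing that is observed. So the information is at most the probability that an open path joins the ends.

A self-avoiding path between the ends has $2k$ edges for some $k\ge\ell$. It has $k$ interior $z$-cells and $k-1$ interior $w$-cells, so there are at most $(\ell N_z)^k(\ell N_w)^{k-1}$ such paths. One observation opens a given edge with probability $\bar\mu^2$ times the product of the two cell volumes, and distinct edges need distinct observations. A given path is therefore open with probability at most

$$(n\bar\mu^2)^{2k}N_z^{-2k}N_w^{-2(k-1)}.$$

Summing over paths and over $k$ proves the lemma. □
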